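# Settling Times of Fixed-Time Parameter Adaptation in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fixed-time adaptation law of Black, Arabi and Panagou in closed loop, without their hypothesis that the regressor has a constant nullspace. The state and its derivative are measured exactly, inputs are unconstrained, and the feedback satisfies a fixed-time Lyapunov inequality. It is shown that, for every locally Lipschitz regressor, the state and the error in the estimated uncertainty vanish within a time that is independent of the initial state and at most polynomial in the size $R$ of the initial parameter error. The sharp exponent is found in general and, under a growth bound on the feedback, for regressors of locally constant rank. It is then proven that redesign cannot remove the dependence on the parameter. If some perturbation field has a hyperbolic zero, which is generic when parameters outnumber states, then every continuous finite-dimensional controller that does not blow up on constant measurements has unbounded settling times. For fully actuated plants, one added state makes the growth in $R$ arbitrarily slow. For scalar such plants with a $C^1$ regressor bounded away from zero, a bounded settling time is attainable in this class exactly when the nullspace is constant.

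*Keywords:* adaptive control; fixed-time stability; rank-deficient regressors; fundamental limitations.

## 1 Introduction

A controller that cancels a perturbation $\Delta(x)\theta^*$ needs its value, but does not need the parameter $\theta^*$ itself. Black, Arabi and Panagou [1], extending [2], use this observation to learn the perturbation in fixed time [3] without persistent excitation. Their guarantee assumes that the nullspace of $\Delta(x(t))$ does not move. This fails even for $\Delta(x)=[1\;\;x]$. In closed loop, moreover, the estimation error moves the state, the state moves the nullspace, and the moving nullspace exposes new error. It is natural to ask whether this process stops, and how long it takes.

Existing results address neighboring questions. Finite- and fixed-time estimators have been analyzed under persistent excitation [4, 5] and under excitation on an interval [6, 7]. The fixed-time model reference scheme of [8] also assumes excitation. Without excitation, finite-time adaptive stabilization is known for uncertainties that vanish at the goal [9]; see also the finite- and fixed-time designs of [10]. Other approaches use dead-beat least-squares resets [11] or gains that diverge at a prescribed instant [12]. To the author's knowledge, this literature contains neither the sharp dependence of the settling time on the parameter error nor an obstruction covering general continuous adaptive controllers.

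In this paper, the loop formed by the law of [1] and a fixed-time feedback is shown to settle for every locally Lipschitz regressor, whether or not it vanishes at the goal. Let $\mu>2$ be the exponent parameter of the law, and let $\beta\in(0,1)$ be the exponent of the feedback near the goal. For initial parameter errors of size $R\ge1$, the settling time is $O(R^{\kappa_0})$, where
$$\kappa_0=2+\Big(2-\frac2\mu\Big)\frac{\beta}{1-\beta}.$$
With locally constant rank and a growth bound on the feedback, the exponent becomes $\kappa_1=\min\{\kappa_0,\mu+1\}$. Both exponents are attained. It is further shown that a hyperbolic zero of a perturbation field rules out a parameter-independent settling time for all continuous controllers that do not blow up on constant measurements. For fully actuated plants, any unbounded growth rate can be achieved.

The tools are classical. They are max-type small-gain Lyapunov functions [13], Ważewski's shooting argument and the Lyapunov–Perron integral [14], and monotone dynamic gains [15]. The influence of exceptional trajectories on adaptive stabilizers was emphasized in [16].

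Section 2 states the problem. Section 3 determines the settling time of the loop, and Section 4 treats general controllers. Section 5 gives two case studies, and Section 6 concludes.

## 2 Mathematical Preliminaries

The Euclidean and induced norms are written $\|\cdot\|$, and $\mathcal N(M)$ is the nullspace of $M$. The letters $c,C$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on the plant and the controller. The relation $p_1\asymp p_2$ means $cp_2\le p_1\le Cp_2$. Differential inequalities hold almost everywhere.

Consider
$$\dot x=f(x)+g(x)u+\Delta(x)\theta^*,\qquad x\in\mathbb R^n,\quad\theta^*\in\mathbb R^p,\tag{1}$$
with $f,g$ continuous and $\Delta$ locally Lipschitz. The goal is $x=0$. For an estimate $\hat\theta$, put $\tilde\theta=\theta^*-\hat\theta$ and
$$F=f(x)+g(x)u+\Delta(x)\hat\theta,\qquad v=\dot x-F=\Delta(x)\tilde\theta .$$
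The residual $v$ is measured, as in [1, Remark 2]. The adaptation law of [1] is
$$\dot{\hat\theta}=\Gamma\Delta(x)^T\psi(v),\qquad \psi(v)=v\big(a\|v\|^{2/\mu}+b\|v\|^{-2/\mu}\big),\quad\psi(0)=0,\tag{2}$$
with $a,b>0$, $\mu>2$ and $\Gamma$ symmetric positive definite. Replacing $\theta$ by $\Gamma^{-1/2}\theta$ and $\Delta$ by $\Delta\Gamma^{1/2}$ gives $\Gamma=I$, which is assumed from now on. The closed loop is
$$\dot x=F+v,\qquad \dot{\tilde\theta}=-\Delta(x)^T\psi(v).\tag{3}$$
With $\alpha=1-2/\mu\in(0,1)$, it satisfies
$$\frac{d}{dt}\frac{\|\tilde\theta\|^2}{2}=-a\|v\|^{3-\alpha}-b\|v\|^{1+\alpha}.\tag{4}$$

Fix $k(s)=c_1s^\beta+c_2s^\gamma$ with $c_1,c_2>0$ and $0<\beta<1<\gamma$. Then $T_0=\int_0^\infty ds/k(s)$ is finite.

**Assumption 1.** The input is a continuous function of $(x,\hat\theta)$. There are $c_0>0$ and a continuous, positive definite, radially unbounded function $V(x)$, locally Lipschitz away from $0$, such that $\|x\|\le c_0V$ on $\{V\le1\}$ and, along all solutions,
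$$\dot V\le-k(V)+c_0\|v\|\qquad\text{whenever }x\ne0.\tag{5}$$

For $V=\|x\|$, this follows from the fixed-time control Lyapunov constraint used in [1], imposed without slack on the estimated model. The plant is called *fully actuated* if $g(x)$ has full row rank everywhere. In that case one may use the **radial feedback**, which selects $u$ so that
$$F=-\phi(x),\qquad \phi(x)=\lambda(x)x,\quad\lambda(x)=\frac{k(\|x\|)}{\|x\|},\quad\phi(0)=0.\tag{6}$$

**Definition 1.** A solution *has settled* at time $t$ if $x=0$ and $v=0$ on $[t,\infty)$. The worst-case settling time $T(R)$ is the supremum of the settling times over all $\theta^*$, all $x(0)\in\mathbb R^n$, and all maximal solutions with $\|\tilde\theta(0)\|\le R$.

**Definition 2.** A vector $\xi\in\mathcal N(\Delta(x_1))$ is *hidden at* $x_1$. For $\Delta\in C^1$ and any $\xi\in\mathbb R^p$, the Jacobian of the perturbation field $x\mapsto\Delta(x)\xi$ is denoted $A_\xi(x)$.

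If the nullspace is constant, then $A_\xi=0$ for every hidden $\xi$. These Jacobians therefore measure the failure of the hypothesis in [1].

**Problem 1.** Without assuming a constant nullspace:

1. Decide whether $T(R)$ is finite, and find its growth in $R$.
2. Decide whether another controller can have a settling time bounded over all $\theta^*$.

## 3 Parameter Adaptation in Closed Loop

The following condition is used only for the refined bound.

**Assumption 2.** The rank of $\Delta$ is constant near $0$, and $\|F\|\le CV^\beta$ on $\{V\le1\}$.

Define
$$m_0=\frac{\beta}{1-\beta},\qquad m_1=\min\Big\{m_0,\frac1{1-\alpha}\Big\},\qquad \kappa_i=2+(1+\alpha)m_i .$$
These are the exponents of Section 1, since $(1+\alpha)/(1-\alpha)=\mu-1$. The first step is to find a region in which the state comes to rest faster than it exposes hidden error.

**Lemma 1.** *Suppose Assumption 1 holds. There are $c,C$ with the following property. Let $R\ge1$, $\|\tilde\theta(0)\|\le R$ and $\nu=cR^{-m_0}$. If $V^\beta\le\nu$ and $\|v\|\le\nu$ at some time, then the solution settles within a further time $C$. Under Assumption 2, the same holds with $m_1$ in place of $m_0$.*

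*Proof.* By (4),
$$\|\tilde\theta\|\le R,\qquad\int\|v\|^{1+\alpha}dt\le\frac{R^2}{2b}.\tag{7}$$
Together with (5), this bounds $V$ on bounded time intervals. Solutions therefore exist for all $t\ge0$.

Let $P$ be the orthogonal projector onto the rowspace of $\Delta(0)$, and put $e=P\tilde\theta$. Note that $v-\Delta(x)e=(\Delta(x)-\Delta(0))(I-P)\tilde\theta$. Hence there are $r,\sigma\in(0,1]$ and $\ell\ge1$ such that, on $\{V\le r\}$,
$$\sigma\|e\|\le\|\Delta(x)e\|\le\ell\|e\|,\qquad\|v-\Delta(x)e\|\le\ell RV.$$
Set
$$W=\max\{3\ell RV,\ \sigma\|e\|\}.$$
Where $W>0$, it is locally Lipschitz in time, and its derivative is almost everywhere that of an active term.

Suppose that $V\le r$ and the second term is active. Then $\|v\|\ge2W/3$ and $\|v-\Delta e\|\le\|v\|/2$. Since $\psi(v)$ is a positive multiple of $v$,
$$e^T\dot e=-(\Delta e)^T\psi(v)\le-\tfrac12\|v\|\,\|\psi(v)\|,$$
and therefore
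$$\dot W\le-c\,(W^\alpha+W^{2-\alpha}).\tag{8}$$

If instead $V\le r$ and the first term is active, then
$$\|v\|\le C_1RV\tag{9}$$
for a constant $C_1$. Choose $c_3\le r$ small. By (5), $\dot V\le-c_1V^\beta/2$ whenever $V\le c_3R^{-1/(1-\beta)}$, and then $\dot W\le-c_1W^\beta/2$.

It follows that
$$\dot W\le-c\min\{W^\alpha,W^\beta\}\qquad\text{on }\{0<W<3\ell c_3R^{-m_0}\}.$$
From this region $W$ reaches zero in bounded time and stays there. When $W=0$, both $x$ and $v$ vanish. The hypothesis gives $RV\le R\nu^{1/\beta}$ and $\sigma\|e\|\le\nu+\ell RV$. Thus $W<3\ell c_3R^{-m_0}$ if the constant in $\nu$ is small enough.

Now let Assumption 2 hold. It suffices to treat $\nu=cR^{-1/(1-\alpha)}$. The orthogonal projector $P(x)$ onto the rowspace of $\Delta(x)$ is Lipschitz near $0$. Redefine $e=P(x)\tilde\theta$. Near $x=0$ one has $\|v\|\asymp\|e\|$ and, where $e\neq0$,
$$\frac{d}{dt}\|e\|\le-c\|e\|^\alpha+CR\|\dot x\|\le-c\|e\|^\alpha+CR\,(V^\beta+\|e\|).$$
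Let $U=\max\{V^\beta,C_2\|e\|\}$, with $C_2$ so large that $c_0\|v\|\le c_1U/2$.

If the first term is active, then $\dot V\le-c_1V^\beta/2$, so $\dot U\le-cU^{2-1/\beta}$. If the second is active, then $\dot U\le-cU^\alpha+CRU$. This is at most $-cU^\alpha/2$ when $U$ is below a small multiple of $R^{-1/(1-\alpha)}$. Both exponents are less than one, so $U$ reaches zero in bounded time and stays there. ∎

The first main result follows by bounding the time spent outside this region.

**Theorem 1.** *Under Assumption 1, $T(R)\le CR^{\kappa_0}$ for all $R\ge1$. If Assumption 2 also holds, then $T(R)\le CR^{\kappa_1}$.*

*Proof.* Take $\nu$ from Lemma 1. Put $\rho=\nu^{1/\beta}$, $\varepsilon=\min\{1,c_1/(2c_0)\}$ and $E=\{t:\|v\|>\varepsilon\nu\}$. By (7), the measure of $E$ is at most
$$J:=\int_E\frac{\|v\|}{\varepsilon\nu}\,dt\le CR^2\nu^{-1-\alpha}.$$

The function
$$H(t)=\int_\rho^{\max\{V,\rho\}}\frac{ds}{k(s)}$$
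takes values in $[0,T_0]$. On $\{V>\rho\}$ one has $k(V)\ge c_1\nu$, so (5) gives
$$\dot H\le-1+\frac{\|v\|}{2\varepsilon\nu}\le-\frac12+\mathbf 1_E\frac{\|v\|}{2\varepsilon\nu}.$$
Elsewhere $\dot H=0$ almost everywhere. Hence $\{t:V>\rho\}$ has measure at most $2T_0+J$.

The hypothesis of Lemma 1 therefore holds at some time before $2T_0+2J+1$. Substituting the value of $\nu$ gives both bounds. ∎

For a bounded parameter set, as in [1], Theorem 1 gives a single settling time for all initial states. Safety can be added by a standard argument of input-to-state type (cf. [17]).

**Corollary 1.** *Let Assumption 1 hold, and let $\theta^*$ and $\hat\theta(0)$ lie in a set of diameter $R$. Let $h\in C^1$ satisfy $\|\nabla h\|\le L$. Suppose that, for some $\eta>0$, the feedback also satisfies*
$$\nabla h^TF\ge-\eta\,(h-\bar h),\qquad\bar h=LR\,(8\eta\sqrt{ab})^{-1/2}.$$
*If $h(x(0))\ge\bar h$, then $h(x(t))\ge0$ for all $t$, and the solution settles by time $T(R)<\infty$.*

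*Proof.* By (4) and the arithmetic–geometric mean inequality, $\int\|v\|^2dt\le R^2/(4\sqrt{ab})$. The Cauchy–Schwarz inequality then gives
$$h(x(t))-\bar h\ge-L\int_0^te^{-\eta(t-s)}\|v(s)\|\,ds\ge-\bar h.\qquad∎$$

The next result shows that both exponents are attained on whole classes of regressors. The slow solutions balance a destabilizing hidden error against the feedback. They do so at a scale so small that (4) dissipates very little.

**Theorem 2.** *Consider the radial feedback (6), with $\Delta\in C^1$.*

*(a) If $\Delta(0)=0$ and some $A_\xi(0)$ has an eigenvalue off the imaginary axis, then $T(R)\asymp R^{\kappa_0}$ for large $R$.*

*(b) Suppose that $p=n+1$ and $\Delta(0)$ has rank $n$. If $A_\xi(0)+A_\xi(0)^T$ is definite for $\xi$ spanning $\mathcal N(\Delta(0))$, then $T(R)\asymp R^{\kappa_1}$ for large $R$.*

*Proof.* The upper bounds follow from Theorem 1. Normalize $\|\xi\|=1$ and write $A=A_\xi(0)$.

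**(a)** After changing the sign of $\xi$ if necessary, the spectral subspace $E_+$ for the eigenvalues with positive real part is nontrivial. Let $E_-$ be the complementary spectral subspace, and write $x=x_++x_-$. There are $\omega>0$ and an inner product, with norm $|\cdot|$, for which $E_+\perp E_-$ and
$$\langle x_+,Ax_+\rangle\ge3\omega|x_+|^2,\qquad\langle x_-,Ax_-\rangle\le\omega|x_-|^2.$$
Choose $\varepsilon>0$ so that
$$|x|\le\varepsilon,\quad\|\tilde\theta-R\xi\|\le\varepsilon R\quad\Longrightarrow\quad|v-RAx|\le\tfrac12\omega R|x|.\tag{10}$$
Put $\rho=R^{-1/(1-\beta)}$, and consider the truncated cone
$$B=\{x:\ |x_-|\le|x_+|,\ \ \rho/N\le|x_+|\le N\rho\}.$$
The constant $N$ is fixed below, and $R$ is then taken large.

Suppose that $x\in B$ and the premises of (10) hold. The term $-\lambda(x)x$ contracts $x_+$ and $x_-$ at the same rate. On the lateral boundary $|x_-|=|x_+|$, therefore,
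$$\frac d{dt}(|x_+|-|x_-|)\ge(2-\sqrt2)\,\omega R|x_+|>0.$$
Throughout $B$,
$$(2\omega R-\lambda(x))|x_+|\le\frac d{dt}|x_+|\le(CR-\lambda(x))|x_+|.$$
Since $\lambda(x)\asymp|x_+|^{\beta-1}$, a large fixed $N$ makes solutions cross both end faces strictly outward. Also $\langle v,x_+\rangle>0$. Thus $x$ and $v$ are nonzero, and (3) is locally Lipschitz at these points.

Start from $\tilde\theta(0)=R\xi$. While $x\in B$, one has $\|\dot{\tilde\theta}\|\le C\rho(R\rho)^\alpha$. The premises of (10) thus persist, as long as $x\in B$, up to the time
$$T_1=\frac{cR}{\rho(R\rho)^\alpha}=cR^{\kappa_0}.$$

Let $x(0)$ range over a radial segment in $E_+$ joining the two end faces. Consider the initial points that exit through the inner face before $T_1$, and those that exit through the outer face before $T_1$. These two sets are disjoint and nonempty. By transversality and continuous dependence, they are relatively open. They cannot cover the segment, so some solution remains in $B$ on $[0,T_1)$. Hence $T(R)\ge T_1$.

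**(b)** Choose the sign of $\xi$ so that $A+A^T$ is positive definite. A slow solution will be constructed backward in time.

Let $\varepsilon>0$ be small. Put $\nu=NR^{-m_1}$ and $\rho=\nu^{1/\beta}$. By the definition of $m_1$, a large $N=N(\varepsilon)$ ensures that, for all $R\ge1$,
$$\nu/\rho\le\varepsilon R,\qquad\nu^{\alpha-1}\le\varepsilon R.\tag{11}$$
Below, $c$ and $C$ do not depend on $\varepsilon$ or $N$, and $R$ is large in terms of both.

Write
$$w=v-\phi(x),\qquad G=\Delta(x)\Delta(x)^T,\qquad\hat A=A_{\tilde\theta/R}(x).$$
Let $G_0$ be the value of $G$ at $0$, and now put $|y|=(y^TG_0y)^{1/2}$. With a prime denoting the derivative in reversed time,
$$x'=-w,\qquad v'=-R\hat Aw+G\psi(v).$$
Take a maximal reversed solution starting from $\tilde\theta=R\xi$ and a point $x^0\ne0$ so small that $|x^0|<\rho$ and $\|v\|\le\nu$. Let $[0,t_1)$ be the largest interval on which
$$|x|<2\rho,\qquad\|v\|<1,\qquad\|\tilde\theta\|<(1+\varepsilon)R.\tag{12}$$

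On this interval, $\|\tilde\theta\|\ge R$ and $\|\Delta(0)\tilde\theta\|\le1+CR\rho=o(R)$. The nullspace of $\Delta(0)$ is a line, so continuity gives $\|\tilde\theta/R-\xi\|\le2\varepsilon$. Hence $\|\hat A-A\|+\|G-G_0\|\le C\varepsilon$. It is shown next that neither of the first two conditions in (12) can end the interval.

Since $\|\phi(x)\|\le C\nu$,
$$\|v\|'\le-cR\|v\|+CR\nu+C\|v\|^\alpha.$$
When $\|v\|\ge\nu$, (11) bounds the last term by $C\varepsilon R\|v\|$. It follows that $\|v\|\le C\nu$ throughout $[0,t_1)$.

Now consider a time interval of length $\tau$ on which $\rho\le|x|\le2\rho$. There $\|\phi(x)\|\asymp\nu$ and $\|D\phi(x)\|\le C\nu/\rho\le C\varepsilon R$. From $w'=-(R\hat A-D\phi)w+G\psi(v)$ one obtains $\|w\|'\le-cR\|w\|+C\nu^\alpha$. Integration over the interval gives
$$\int\|w\|\le C(\nu+\tau\nu^\alpha)/R.\tag{13}$$
Moreover,
$$\|\psi(v)-\psi(\phi(x))\|\le C\nu^{\alpha-1}\|w\|\le C\varepsilon R\|w\|.$$
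If $\|w\|\le\|\phi(x)\|/2$, the first inequality follows from the mean value inequality. Otherwise it holds because both values of $\psi$ are $O(\nu^\alpha)$.

Put $y=x-A^{-1}v/R$. Then $|y-x|\le C\varepsilon\rho$, and
$$y'=-\frac1RA^{-1}G_0\psi(\phi(x))+O\big(\varepsilon\|w\|+\varepsilon\nu^\alpha/R\big).$$
The vector $\psi(\phi(x))$ equals $x$ times a positive scalar of order $\nu^\alpha/\rho$. Also $y^TG_0A^{-1}G_0y\ge c|y|^2$, because $A^{-1}$ has positive definite symmetric part. Consequently
$$|y|'\le-(c-C\varepsilon)\nu^\alpha/R+C\varepsilon\|w\|.$$
For small $\varepsilon$, (11) and (13) show that $|y|$, and hence $|x|$, increases by at most $C\varepsilon\rho$ over the interval. Therefore $|x|\le3\rho/2$ on $[0,t_1)$.

If $t_1$ is finite, it follows that $\|\tilde\theta(t_1)\|=(1+\varepsilon)R$. Then (4) gives $\varepsilon R^2\le C\nu^{1+\alpha}t_1$. In either case, (12) holds for a time $t_2=c\varepsilon R^2\nu^{-1-\alpha}$, which is a fixed multiple of $R^{\kappa_1}$. Read forward, this solution starts with $\|\tilde\theta\|\le2R$ and has $x(t_2)=x^0\ne0$. Hence $T(2R)\ge t_2$. ∎

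For a class of linear regressors that includes the rank-deficient example of [1], the spectral condition in (a) is exact.

**Corollary 2.** *Let $\Delta(x)=Ax\zeta^T$ with $\|\zeta\|=1$, and use the radial feedback. If every eigenvalue of $A$ lies on the imaginary axis, then $\sup_RT(R)<\infty$. Otherwise $T(R)\asymp R^{\kappa_0}$ for large $R$.*

*Proof.* The second claim is Theorem 2(a). For the first, put $\vartheta=\zeta^T\tilde\theta$. Then $\vartheta\dot\vartheta=-v^T\psi(v)\le0$. After replacing $(A,\zeta)$ by $(-A,-\zeta)$ if necessary, $s(t)=\int_0^t\vartheta$ is nondecreasing and concave. Until $x$ reaches zero,
$$x(t)=e^{-K(t)}e^{s(t)A}x(0),\qquad K(t)=\int_0^t\lambda(x).$$

Let $A_N$ be the nilpotent part of $A$. The semisimple part generates a bounded group, so
$$\|e^{sA}x(0)\|^2\asymp Q(s):=\|e^{sA_N}x(0)\|^2.$$
The polynomial $Q$ has degree at most $2n-2$. The time before $x$ vanishes therefore splits into at most $2n$ intervals, on each of which $Q$ is monotone over the range of $s$.

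Where $Q$ is nonincreasing, $y=e^{-K}\sqrt{Q(s)}\asymp\|x\|$ satisfies $\dot y\le-ck(y)$. Such an interval has length at most $T_0/c$.

Suppose instead that $Q$ is nondecreasing over $[t_0,t_1]$, and let $t_m$ be the midpoint. By concavity, $s(t_m)\ge(s(t_0)+s(t_1))/2$. The maximum of a polynomial of bounded degree on an interval is at most a constant times its maximum modulus on half of that interval. Hence $Q(s(t_1))\le CQ(s(t_m))$. On $[t_m,t_1]$, the function $y=e^{-K}\sqrt{Q(s(t_1))}$ is thus comparable to $\|x\|$, and again $\dot y\le-ck(y)$. So $t_1-t_0\le2T_0/c$.

It follows that $x$ reaches zero in bounded time. At that time $W=0$ in the proof of Lemma 1, so the solution has settled. ∎

## 4 Limits of Fixed-Time Adaptive Control

The growth in Theorem 2 might be attributed to the lack of memory or probing in (2). This section allows both.

**Definition 3.** An *admissible controller* is a system
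$$\dot z=\Phi(t,z,x,\dot x),\qquad u=\Psi(t,z,x),\qquad z(0)=z_0,$$
of any finite dimension, with $\Phi$ and $\Psi$ continuous for all $t\ge0$ and all values of the other arguments. It is also required that, for every constant $x_1$, all maximal solutions of $\dot z=\Phi(t,z,x_1,0)$ from $z_0$ exist on $[0,\infty)$.

The last condition says that the controller does not blow up while the plant stands still. The law (2) with the feedback (6) is admissible, since such measurements make $v=\phi(x_1)$ constant.

**Theorem 3.** *Let $\Delta\in C^1$. Suppose that some $\xi$ is hidden at some $x_1$, and that $A=A_\xi(x_1)$ has no eigenvalue on the imaginary axis. Then, for every admissible controller and every $T>0$, there are $\theta^*\in\mathbb R\xi$ and a closed-loop solution with $\dot x(T)\ne0$. In particular, no admissible controller regulates (1) within a time bounded over all $\theta^*$ and $x(0)$.*

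*Proof.* There are $Z,\varepsilon>0$ such that all continuous measurements within $\varepsilon$ of $(x_1,0)$ keep $\|z\|<Z$ on $[0,T]$. Otherwise there would be measurements converging uniformly to $(x_1,0)$ whose solutions are not uniformly bounded on $[0,T]$. By Kamke's theorem [14, Ch. II, Thm. 3.2], a subsequence of these solutions converges to a maximal solution of the limiting equation, uniformly on compact subsets of its interval of existence. That interval contains $[0,T]$, which is a contradiction.

One may therefore replace $z$, inside $\Phi$ and $\Psi$, by its projection onto the ball of radius $Z$. This does not change the solutions for such measurements. Let $B$ bound $\|\Phi\|$ and $\|f+g\Psi\|$ for these arguments.

Choose the sign of $\xi$ so that $A$ has an unstable eigenvalue. Let $\Pi_-$ and $\Pi_+$ be its stable and unstable spectral projectors, and define
$$\mathcal G(s)=e^{sA}\Pi_-\quad(s>0),\qquad\mathcal G(s)=-e^{sA}\Pi_+\quad(s<0).$$
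This kernel decays exponentially, and $\int_{\mathbb R}\mathcal G=-A^{-1}$. Fix a nonzero $\eta$ in the unstable subspace with $\sup_{s\le0}\|Ae^{sA}\eta\|\le\varepsilon/2$. Put
$$D=(B+1)\int_{\mathbb R}\|\mathcal G\|+\sup_{s\le0}\|e^{sA}\eta\|.$$

Take $\theta^*=R\xi$ with $R\ge D/\varepsilon$. Let $\mathcal K\subset C^1[0,T]\times C[0,T]$ be the closed convex set of pairs $(x,z)$ such that
$$\|x-x_1\|\le D/R,\qquad\|\dot x\|\le\varepsilon,\qquad z(0)=z_0,\qquad z\text{ is }B\text{-Lipschitz}.$$
For such a pair, define $q=q_1+q_2$, where
$$q_1=f(x)+g(x)\Psi(t,z,x),\qquad q_2=R\big(\Delta(x)\xi-A(x-x_1)\big).$$
Extend $q$ to $\mathbb R$ by its endpoint values. The functions $q_1$ have a common modulus of continuity that is independent of $R$. Differentiability at $x_1$ gives $q_2\to0$ as $R\to\infty$, uniformly over $\mathcal K$.

Define a map $(x,z)\mapsto(x^+,z^+)$ by
$$x^+(t)=x_1+\frac1R\Big[\int_{\mathbb R}\mathcal G(s)\,q(t-s/R)\,ds+e^{R(t-T)A}\eta\Big],$$
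$$z^+(t)=z_0+\int_0^t\Phi(s,z,x,\dot x)\,ds.$$
Then $\dot x^+=RA(x^+-x_1)+q$. Since $\int\mathcal G=-A^{-1}$, this can be written as
$$\dot x^+(t)=\int_{\mathbb R}A\mathcal G(s)\big[q(t-s/R)-q(t)\big]ds+Ae^{R(t-T)A}\eta.\tag{14}$$
The integral tends to zero as $R\to\infty$, uniformly in $t$ and over $\mathcal K$. For large $R$, the map therefore sends $\mathcal K$ into itself.

For fixed $R$, the map is continuous. Its image is relatively compact by the Arzelà–Ascoli theorem, because the functions $q$, and hence $\dot x^+$, are equicontinuous. Schauder's theorem gives a fixed point, which is a closed-loop solution. By (14), $\dot x(T)=A\eta+o(1)$, and this is nonzero for large $R$. ∎

**Remark 1.** If $p>n$, the hypothesis of Theorem 3 holds for an open dense set of regressors in the topology of $C^1$ convergence on compact sets. Indeed, some unit vector $\xi$ is hidden at $0$, and adding $\varepsilon x\xi^T$ to $\Delta$ adds $\varepsilon I$ to $A_\xi(0)$. This gives density. Hyperbolic zeros persist under $C^1$ perturbations, which gives openness.

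**Remark 2.** Gains that diverge at a prescribed time [12] and dead-beat resets [11] lie outside Definition 3. Under the hypothesis of Theorem 3, any design with a parameter-independent settling time must leave this class.

For scalar plants, Theorem 3 shows that the nullspace hypothesis of [1] is necessary for every admissible controller.

**Corollary 3.** *Let $n=1$, let the plant be fully actuated, and let $\Delta\in C^1$ satisfy $\inf_x\|\Delta(x)\|>0$. The following are equivalent:*

1. *$\mathcal N(\Delta(x))$ does not depend on $x$.*
2. *The loop (3) with the radial feedback has $\sup_RT(R)<\infty$.*
3. *Some admissible controller regulates (1) within a time bounded over all $\theta^*$ and $x(0)$.*

*Proof.* Assume statement 1. As in [1], the rowspace component $e$ of $\tilde\theta$ satisfies
$$\frac d{dt}\|e\|\le-c\,(\|e\|^\alpha+\|e\|^{2-\alpha}).$$
Thus $v$ vanishes after a bounded time, and $x$ vanishes at most $T_0$ later. This proves statement 2, which implies statement 3.

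If statement 1 fails, then $\Delta/\|\Delta\|$ has nonzero derivative at some $x_1$. The rows $\Delta(x_1)$ and $\Delta'(x_1)$ are then linearly independent. Some $\xi$ satisfies $\Delta(x_1)\xi=0\ne\Delta'(x_1)\xi$, and Theorem 3 excludes statement 3. ∎

Theorem 3 gives no rate of growth, and no rate holds for all admissible controllers. To see this for a fully actuated plant, keep the law (2) and add one state:
$$F=-\phi(x)-\Lambda(s)\big(1+\|\Delta(x)\|\big)x,\qquad\dot s=\chi\big(\|x\|^\beta+\|v\|\big),\quad s(0)=0.\tag{15}$$
Here $\Lambda$ is an increasing homeomorphism of $[0,\infty)$. The function $\chi:[0,\infty)\to[0,1]$ is continuous and nondecreasing, and vanishes only at $0$.

**Theorem 4.** *For a fully actuated plant with any locally Lipschitz regressor, the controller (2), (15) is admissible, and every closed-loop solution is bounded. There are constants $c,C,C_*$, independent of $\Lambda$ and $\chi$, such that*
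$$T(R)\le C+\frac{\Lambda^{-1}(C_*R)}{\chi(cR^{-m_0})},\qquad R\ge1.$$
*Consequently, for every continuous, strictly increasing, unbounded $\omega:[1,\infty)\to[1,\infty)$, the controller can be tuned so that $T(R)\le C+\omega(R)$.*

*Proof.* Since $s\le t$, constant measurements make $v=-F$ bounded on bounded time intervals. The controller is therefore admissible.

Inequality (5) holds with $V=\|x\|$ and $c_0=1$. The first part of Lemma 1 thus applies, with constants independent of $\Lambda$ and $\chi$. Until its hypothesis is met, $\dot s\ge\chi(\nu)$. By time $\Lambda^{-1}(C_*R)/\chi(\nu)$, either that hypothesis has been met, or $\Lambda(s)\ge C_*R$ from then on.

Only the second case remains. Take $C_*=\max\{C_1,1/r\}$, with $C_1$ and $r$ as in the proof of Lemma 1. Since $\|v\|\le R\|\Delta(x)\|$, one has $\dot V\le-k(V)$ for $V\ge r$. After a further time $T_0$, the solution stays in $\{V\le r\}$. There the function $W$ of Lemma 1 is at most $3\ell R$.

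When the second term of $W$ is active, (8) holds. When the first is active, (9) and the added damping give $\dot W\le-c_1(3\ell R)^{1-\beta}W^\beta$. Hence $W$ reaches zero, and stays there, within the time
$$\int_0^{3\ell R}\frac{dW}{c_1(3\ell R)^{1-\beta}W^\beta}+\int_0^\infty\frac{dW}{c\,(W^\alpha+W^{2-\alpha})}\le C.$$

After settling, all states are constant, so the solution is bounded. For the last claim, choose $\Lambda^{-1}(C_*R)=\sqrt{\omega(R)}$ and $\chi(cR^{-m_0})=1/\sqrt{\omega(R)}$ for $R\ge1$. ∎

For example, $\Lambda(s)=e^s-1$ and $\chi(y)=1/\log(e+1/y)$ give $T(R)=O(\log^2R)$. This tuning uses no bound on $\theta^*$.

## 5 Case Studies

### 5.1 The "Shoot the Gap" regressor

The rank-deficient example of [1] is a planar single integrator with
$$\Delta(x)=\begin{bmatrix}-1/2&0\\-1/4&0\end{bmatrix}x\,\begin{bmatrix}1&2\end{bmatrix}.$$
Consider it under the radial feedback, without obstacles or input bounds. The square matrix has the eigenvalue $-1/2$, so Corollary 2 gives $T(R)\asymp R^{\kappa_0}$. For $\mu=5$ and $\beta=3/5$, the order is $R^{22/5}$.

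The nullspace is constant away from the line on which the first coordinate vanishes. That line contains the goal, however, so no uniform lower bound on the nonzero singular value is available during regulation.

### 5.2 Unknown offset and slope

Let $\dot x=u+\theta_1^*+\theta_2^*x$, so that $\Delta(x)=[1\;\;x]$. The rank is constant and the singular value is at least one. Nevertheless, Theorem 2(b) gives $T(R)\asymp R^{\kappa_1}$ under the radial feedback. By Corollary 3, no admissible controller has a bounded settling time.

The solutions in Theorem 2 start from specially chosen points. In this example, growth that is at least linear is common. Fix any $x(0)$ and any unit vector $\zeta$ with $\zeta_1\ne0$ and $\zeta_2<0$. Let $\tilde\theta(0)=R\zeta$ and $\delta=\frac12\min\{|\zeta_1|,|\zeta_2|\}$. Constants may now depend on $x(0)$ and $\zeta$.

While $\|\tilde\theta-R\zeta\|\le\delta R$, one has $\tilde\theta_2\le-\delta R$, and so $|x|\le\max\{|x(0)|,1/\delta\}$. The identity
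$$\dot v=\tilde\theta_2\,(v-\phi(x))-(1+x^2)\psi(v)$$
then gives $|v|\le C+CRe^{-\delta Rt}$. Integrating (3) yields
$$\|\tilde\theta(t)-R\zeta\|\le C\,(t+R^{1-\alpha}).$$
For large $R$, therefore, $\tilde\theta_1\ne0$ on $[0,cR]$. Settling requires $\tilde\theta_1=0$. From every initial state, the settling time thus grows at least linearly in $R$ for half of all error directions.

## 6 Conclusion

With exact rate measurements and a fixed-time feedback, the adaptation law of [1] was shown to regulate the state and learn the uncertainty in finite time for every locally Lipschitz regressor. No excitation, rank or nullspace condition is needed. The settling time can, however, grow polynomially with the initial parameter error, and the sharp exponents were determined. When a perturbation field has a hyperbolic zero, unbounded growth is unavoidable for admissible controllers, although for fully actuated plants it can be made arbitrarily slow.

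A complete description of the multivariable regressors that permit a bounded settling time remains open. Measurement noise, input constraints and moving references were not considered.
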